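# Event Forcing for Independent Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**—In conventional supervisory control, machines that share neither events nor specifications can be supervised one by one. This fails in the event-forcing framework of Reniers and Cai, where an event forced in one machine preempts the events of all machines. This paper determines how much coupling results, under full observation and for regular local specifications. Suppose first that the supervisor must always remain able to stop preempting. This is automatic if no marker state of a machine lies on a cycle of forcible transitions. The coupling then amounts to a single token, and the maximally permissive nonblocking supervisor is computed in time linear in the number of machines. Without this requirement, existence of a nonblocking forcing supervisor is EXPTIME-complete, even if the forcible events are exactly the controllable ones and the only forcible cycle of each machine is one self-loop. For each sufficiently large fixed number $n$ of machines, the problem requires time $N^{\Omega(n)}$ in the input size $N$, with no complexity-theoretic assumption. A small case study illustrates the token.

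**Index Terms**—Discrete event systems, forcible events, modular supervisory control, nonblocking, computational complexity.

## I. Introduction

The simplest modular plant consists of machines with pairwise disjoint event sets, each with its own specification. In conventional supervisory control theory [2] such a plant poses no modular problem: the local maximally permissive supervisors are jointly nonblocking and maximally permissive.

Reniers and Cai [1] extended the theory by letting the supervisor force events. Their preemption is strong: a forced event preempts every other eligible event, whichever machine it belongs to. One machine can therefore protect another from an unwanted event, and it can also keep another from making progress. This paper asks: *how independent are independent machines under event forcing?* The answer depends sharply on whether the supervisor may preempt forever.

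In [3] and [2, Section 3.8], forcing is studied for untimed systems, in the latter by transforming the global state space. In [1], the supremal forcibly-controllable sublanguage is computed directly, in time $O(|Q|^2|\Sigma|)$. For a modular plant, $Q$ is the product state set. Our lower bound shows that the exponential cost of this product is unavoidable in general, even if the machines share nothing. In [4], forcing is extended to partial observation of a single plant automaton.

In [5], modular control with forcible events is developed for prefix-closed specifications, with an existence condition based on F-controllability and conditional decomposability. The automata there have no marker states. Both the token and the hardness found here arise from nonblocking.

In [6], forcible events preempt only the clock tick, and indefinite preemption is excluded by forbidding activity loops. The yielding property introduced below is an untimed counterpart of this non-Zeno idea. It is imposed on the closed loop instead of the plant.

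In [7], conditions are given under which local conventional supervisors attain the global optimum. Conventional modular problems are shown to be NP-hard in [8] and PSPACE-complete in [9]. These lower bounds need shared events or specifications that span several components.

The lower bound closest in spirit to ours is in [10]. It is EXPTIME-complete to decide whether an asynchronous product simulates a given automaton. That automaton couples all components, and the problem becomes polynomial when their alphabets are disjoint. Here the alphabets are disjoint and there is no coupling automaton.

Our contributions are the following.

1. We describe the maximally permissive yielding supervisor of independent machines exactly. Each machine has an inner and an outer set of states, and at most one machine at a time may be outside its inner set. In particular, a yielding supervisor exists iff one exists for every pair of machines.
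2. We compute this supervisor without forming a product. If no marker state of a machine lies on a forcible cycle, it is the maximally permissive supervisor of [1].
3. We prove that the unrestricted existence problem is EXPTIME-complete, with an unconditional lower bound for large fixed numbers of machines. For prefix-closed specifications it remains polynomial.

*Structure of the paper:* Section II formulates the problem. Section III characterizes yielding supervisors, and Section IV gives the algorithm. Section V proves the lower bounds. Section VI presents a case study, and Section VII concludes.

## II. Independent Machines and Forcing Supervisory Control

A plant is a deterministic finite automaton $P=(Q,\Sigma,\delta,q_0,Q_m)$ with partial transition function. The events are partitioned into controllable events $\Sigma_c$ and uncontrollable events $\Sigma_u$, and $\Sigma_f\subseteq\Sigma$ is the set of forcible events. All events are observed.

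**Definition 1 (Forcibly-controllable sublanguage [1]).** A language $K\subseteq L_m(P)$ is *forcibly-controllable* if every $s\in\overline K$ satisfies

$$(\forall u\in\Sigma_u)\,[\,su\in L(P)\Rightarrow su\in\overline K\,] \tag{1}$$

or

$$(\exists f\in\Sigma_f)\,[\,sf\in\overline K\,]\ \wedge\ (\forall\sigma\in\Sigma\setminus\Sigma_f)\,[\,s\sigma\notin\overline K\,]. \tag{2}$$

By [1, Theorem 1], a nonempty $K$ is the marked behavior of a nonblocking closed loop under forcing control iff it is forcibly-controllable. The definition admits supervisors that, from some point on, preempt the plant forever. The next property excludes them.

**Definition 2 (Yielding sublanguage).** A forcibly-controllable language $K$ is *yielding* if every string of $\overline K$ has an extension in $\overline K$ that satisfies (1). A supervisor realizing $K$ is then also called yielding.

Automata $P_j=(Q_j,\Sigma_j,\delta_j,q_{0,j},Q_{m,j})$, $1\le j\le n$, are *independent machines* if the sets $\Sigma_j$ are pairwise disjoint. In their product $P=P_1\|\cdots\|P_n$, each transition changes at most one coordinate, and a state is marked iff all its coordinates are marked.

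Local specifications are included in the marking. For a regular specification $F_j\subseteq L_m(P_j)$, replace $P_j$ by its product with a complete automaton for $F_j$. This preserves the closed language and makes $F_j$ the marked language.

**Problem 1 (Forcing control of independent machines).** Given independent machines $P_1,\dots,P_n$, decide whether $L_m(P)$ has a nonempty forcibly-controllable sublanguage.

**Problem 2 (Yielding control of independent machines).** Decide whether $L_m(P)$ has a nonempty yielding sublanguage. If so, construct a supervisor for the supremal one.

We first restate both problems in terms of states. Let $P$ be any plant and let $X\subseteq Q$.

- A state $q\in X$ is *free* in $X$ if all uncontrollable transitions from $q$ end in $X$.
- A free state is *ready* in $X$ if a path of forcible transitions inside $X$, possibly empty, leads from it to a marker state.
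- The automaton $P[X]$ has state set $X$. It keeps those transitions between states of $X$ that are forcible or start in a free state.

**Definition 3 (Viable, yielding and steady sets).** The set $X$ is

1. *viable* if every state of $X$ is free or has a forcible transition into $X$, and every state of $X$ can reach a marker state in $P[X]$;
2. *yielding* if every state of $X$ can reach both a marker state and a free state in $P[X]$;
3. *steady* if every state of $X$ can reach a ready state in $P[X]$.

Only forcible transitions leave a nonfree state in $P[X]$. Hence yielding sets are viable, and steady sets are clearly yielding.

Enlarging $X$ preserves free states, ready states and the transitions of $P[X]$. We call this *monotonicity*. It implies that each of the three properties is closed under union. Denote the largest steady, yielding and viable sets by

$$S\subseteq Y\subseteq W,$$

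and those of the machine $P_j$ by $S_j\subseteq Y_j\subseteq W_j$.

**Proposition 1.** The supremal forcibly-controllable sublanguage of $L_m(P)$ is $L_m(P[W])\neq\varnothing$ if $q_0\in W$, and is empty otherwise. The same holds for yielding sublanguages with $Y$ in place of $W$.

*Proof.* Let $X$ be viable with $q_0\in X$, and put $K=L_m(P[X])$. Then $\overline K=L(P[X])$. Strings ending in a free state satisfy (1), and the others satisfy (2). If $X$ is yielding, so is $K$.

Conversely, let $K\ne\varnothing$ be forcibly-controllable and put $X=\{\delta(q_0,s)\mid s\in\overline K\}$. A string satisfying (1) ends in a state that is free in $X$. A string satisfying (2) has a continuation, and only by forcible events. Thus $K\subseteq L_m(P[X])$ and $X$ is viable. If $K$ is yielding, so is $X$. Monotonicity completes the proof. ∎

In all examples and constructions, every transition has its own event. We write $p\to p'$ for a *command*, which is controllable and forcible. We write $p\dashrightarrow p'$ for a *response*, which is uncontrollable and not forcible. The state $\bot$ is unmarked and has no outgoing transitions.

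**Example 1.** Consider the machines

$$P_1:\ r\dashrightarrow\bot,\qquad P_2:\ z\dashrightarrow\bot,\ \ z\to z,\qquad P_3:\ p\dashrightarrow p',$$

with initial states $r,z,p$ and marker states $r,z,p'$. Machine $P_1$ has no supervisor, but $P_1\|P_2$ has one, which forces the self-loop forever. Machines $P_2$ and $P_3$ each have a supervisor, but $P_2\|P_3$ has none, since forcing the loop keeps $P_3$ in $p$. So neither of $W$ and $\prod_jW_j$ need contain the other.

## III. Supremal Yielding Sublanguages

The set $S_j$ is the limit of the decreasing sequence

$$X_j^0=Q_j,\qquad X_j^{k+1}=\{p\in X_j^k\mid p\text{ can reach a ready state in }P_j[X_j^k]\}. \tag{3}$$

Indeed, the limit is steady, and by monotonicity every steady set is contained in each $X_j^k$. The *rank* of $p\notin S_j$ is the $k$ with $p\in X_j^k\setminus X_j^{k+1}$. States of $S_j$ have infinite rank.

**Theorem 1.** For independent machines,

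$$Y=\Big\{q\in\prod_{j}Y_j\ \Big|\ q_j\notin S_j\text{ for at most one }j\Big\}. \tag{4}$$

In words, there is one token. Its holder may use all of $Y_j$, and every other machine must stay in $S_j$.

*Proof.* ($\supseteq$) Fix $i$. Let $X_i=Y_i$, let $X_j=S_j$ for $j\neq i$, and put $X=\prod_jX_j$. We show that $X$ is yielding.

A forcible transition of $P_j[X_j]$ is available in $P[X]$ whatever the other coordinates are. Every transition of $P_j[X_j]$ is available when the other coordinates are free in their factors.

In $P_j[X_j]$, a shortest path to a free state consists of forcible transitions. So from any state of $X$ we can make all coordinates free, which gives a free state of $X$. Next, move the machines $j\ne i$ to ready states, one after another. Then move machine $i$ to a marker state. Finally, move the others to marker states by forcible transitions. All these steps are in $P[X]$.

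($\subseteq$) Let $X$ be the projection of $Y$ on $Q_j$. If $q$ is free in $Y$, then $q_j$ is free in $X$. Hence paths of $P[Y]$ project to paths of $P_j[X]$. So $X$ is yielding and $X\subseteq Y_j$.

Now suppose that some state of $Y$ has two coordinates of finite rank, say the first two. Choose such a state for which the sum of these ranks $k_1,k_2$ is minimal. Let $Y'$ consist of all states of $Y$ whose first two coordinates have ranks $k_1$ and $k_2$.

Let $q\in Y'$ and $j\in\{1,2\}$. By minimality, every transition of machine $j$ from $q$ into $Y$ keeps the $j$-th coordinate in $X_j^{k_j}$. This has two consequences:

(i) if $q$ is free in $Y$, then $q_j$ is free in $X_j^{k_j}$;

(ii) every transition of machine $j$ from $q$ in $P[Y]$ projects to a transition of $P_j[X_j^{k_j}]$.

By (3), $q_j$ reaches no ready state in $P_j[X_j^{k_j}]$. Neither do its successors in that automaton, so they also have rank $k_j$. Thus no transition of $P[Y]$ leaves $Y'$.

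Since $Y$ is yielding, $Y'$ contains a path of $P[Y]$ from a free state to a marker state. Let $q$ be the last free state on this path. After $q$, only the first transition can be nonforcible. So some machine $j\in\{1,2\}$ takes only forcible transitions after $q$. By (i) and (ii), $q_j$ is ready in $X_j^{k_j}$. This contradicts its rank. ∎

Condition (4) involves only two machines at a time, which gives the following test.

**Corollary 1.** A family of at least two independent machines has a yielding supervisor iff every pair of them has one.

For many plants, yielding is no restriction.

**Proposition 2.** If no marker state of any machine lies on a cycle of forcible transitions, then $W=Y$.

*Proof.* Every state of $P[W]$ can reach a strongly connected component that no transition leaves. This component contains a marker state $q$. Suppose it contains no free state. Then $q$ has an outgoing transition, and all transitions of the component are forcible. So $q$ lies on a forcible cycle. Projecting this cycle on a machine that moves along it contradicts the hypothesis. Hence $W$ is yielding. ∎

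**Remark 1.** If $\Sigma_f=\varnothing$, then $S_j=Y_j=W_j$. Theorem 1 and Proposition 2 reduce to the conventional identity $W=\prod_jW_j$.

Forcible cycles are also easy to handle if the specifications are prefix-closed.

**Proposition 3.** Suppose that no machine has a transition from an unmarked state to a marker state. Let $Z_j$ be the set of states at which an infinite forcible path through marker states of $P_j$ starts. Then

$$W=\prod_jW_j\ \cup\ \{q\in Q_m\mid q_j\in Z_j\text{ for some }j\}.$$

In particular, Problem 1 is polynomial for such machines.

*Proof.* Here a set is viable iff each of its states is marked and is either free or has a forcible transition into the set. Both sets on the right have this property.

Conversely, fix $i$ and let $W'=\{q\in W\mid q_j\notin Z_j\text{ for all }j\ne i\}$. Let $X$ be its projection on $Q_i$. A forcible transition of a machine $j\neq i$ from $W'$ into $W$ stays in $W'$, and there is no infinite sequence of such transitions. So every $p\in X$ equals $q_i$ for some $q\in W'$ that has no such transition.

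This $q$ is free in $W$ or has a forcible transition of machine $i$ into $W$. Hence $p$ is free in $X$ or has a forcible transition into $X$. Thus $X\subseteq W_i$. It follows that a state of $W$ with no coordinate in any $Z_j$ lies in $\prod_jW_j$. ∎

## IV. Synthesizing the Maximally Permissive Yielding Supervisor

The supervisor $P[Y]$ can have exponentially many states, but (4) allows it to be run from local tables.

**Algorithm 1** (Yielding control of independent machines).

*Off line:*

1. For each $j$, start with $X=Q_j$. Delete all states that cannot reach both a marker state and a free state in $P_j[X]$, and repeat until nothing changes. Store the result as $Y_j$.
2. For each $j$, compute $S_j$ by (3).
3. If $q_0$ fails the test (4), report that there is no yielding supervisor.

*On line, in state $q$:*

4. Let $A$ be the set of eligible events $\sigma$ for which $\delta(q,\sigma)$ passes (4).
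5. If $A$ contains all eligible uncontrollable events, enable $A\cup\Sigma_u$. Otherwise force, with $A\cap\Sigma_f$ as the set of alternatives.

**Theorem 2 (Correctness and complexity).** Algorithm 1 solves Problem 2. It takes time $O(\sum_j|Q_j|^2(|\Sigma_j|+1))$ off line and $O(n+|\Sigma|)$ per control decision. Under the hypothesis of Proposition 2, it also solves Problem 1 and realizes the supremal forcibly-controllable sublanguage.

*Proof.* Step 1 ends with a yielding set, and by monotonicity it never deletes a state of a yielding set. So it computes $Y_j$. By Theorem 1, Steps 4 and 5 allow exactly the transitions of $P[Y]$. Correctness now follows from Propositions 1 and 2.

Each local iteration has at most $|Q_j|+1$ rounds, and each round needs a constant number of graph searches. On line, first count the coordinates of $q$ outside their sets $S_j$. Each successor differs from $q$ in at most one coordinate, so it is then tested in constant time. ∎

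## V. The Complexity of Unrestricted Forcing

Example 1 might suggest that unrestricted forcing adds only a few special cases to (4). In fact, it lets independent machines simulate arbitrary exponential-time computations. Running times in this section refer to multitape Turing machines, and $N$ is the input size.

**Theorem 3.**

1. Problem 1 is EXPTIME-complete. It remains so if $\Sigma_f=\Sigma_c$ and the only forcible cycle of each machine is a single self-loop.
2. There is an $\varepsilon>0$ such that, for every sufficiently large fixed $n$, Problem 1 for $n$ machines cannot be decided in time $O(N^{\varepsilon n})$. It can be decided in time $N^{O(n)}$.

The proof has two levels. At the lower level, preemption is used to test whether sets of *locks*, one set per machine, are pairwise disjoint. At the upper level, the machines play a game, and at each move the plant may demand a lock test that succeeds only if the move was legal. Enforcing rules by such challenges is a standard device in game reductions. The main task here is to build the test without shared events.

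### A. A pawn game

We use a variant of the pebble games of [12], [13].

**Definition 4 (Pawn game).** A game with $n\ge2$ pawns consists of disjoint finite sets $V_1,\dots,V_n$ with union $V$, an initial *position* in $\prod_jV_j$, and a set of *moves*. A move of pawn $j$ is a triple $e=(v,D,O)$ with $v\in V_j$, $D\subseteq V\setminus V_j$ and $O\subseteq V_j$.

The move is *legal* at position $\mathbf v$ if $v_j=v$ and no coordinate of $\mathbf v$ is in $D$. Its *outcomes* are the positions obtained by replacing $v_j$ with an element of $O$.

A set $U$ of positions is *safe* if every position in $U$ has a legal move whose outcomes all lie in $U$. The game is *won* if its initial position lies in a safe set.

In words, a player picks a legal move and an opponent picks the outcome. The player must never get stuck, and a move with $O=\varnothing$ wins at once.

Call a deterministic one-tape Turing machine *normalized* if it never moves left of cell $0$, repeats its halting configuration forever, and accepts by halting in a fixed state on a blank cell $0$. The next lemma encodes the tableau game of [11].

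**Lemma 1.** Fix a normalized machine $M$. Let $w$ be a word, let $B=|w|+2$, and suppose that $M$ halts on $w$ within $B^d-2$ steps. One can construct a game with $2d+1$ pawns that is won iff $M$ accepts $w$. The construction takes time polynomial in $dB$, of degree independent of $M$.

*Proof.* For $0\le\tau,p<B^d$, let $\operatorname{tab}(\tau,p)$ be the content of cell $p$ at time $\tau$, including the machine state if the head is there. There is a local rule $\varphi$ with

$$\operatorname{tab}(\tau+1,p)=\varphi\big(\operatorname{tab}(\tau,p-1),\operatorname{tab}(\tau,p),\operatorname{tab}(\tau,p+1)\big),$$

where cells are numbered modulo $B^d$.

Consider a program that maintains a claim "$\operatorname{tab}(\tau,p)=\gamma$". Initially $\tau=B^d-1$, $p=0$, and $\gamma$ is the accepting content. While $\tau>0$, the player chooses $(\gamma_{-1},\gamma_0,\gamma_1)\in\varphi^{-1}(\gamma)$, and loses if there is none. The opponent chooses $i\in\{-1,0,1\}$, and $(\tau,p,\gamma)$ becomes $(\tau-1,p+i,\gamma_i)$. At $\tau=0$ the program accepts iff the claim is true. By induction on $\tau$, the player can enforce acceptance exactly from true claims.

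Store $\tau$ and $p$ in $2d$ registers, one for each base-$B$ digit, and keep $\gamma$ in the program location. Since $B>|w|$, the final test depends only on the lowest digit of $p$ and on whether the other digits vanish. Working digit by digit, the program needs $O(dB)$ locations. Use one pawn for the location and one for each register, and translate the instructions as follows.

- A choice of the player becomes several moves. A choice of the opponent becomes one move with several outcomes.
- Acceptance is a move with $O=\varnothing$. Rejection has no move.
- A branch on a register has one move per value, with $D$ the set of the other values of that register.
- To assign a constant $u$ to a register, let the location pawn proceed only when the register holds $u$. Let the register pawn move from any $u'\ne u$ to $u$, but only while the location pawn is at an instruction assigning $u$ to this register.

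All plays are finite and correspond to runs of the program. So the game is won iff $M$ accepts $w$. ∎

### B. The machines

Given a game with $n$ pawns, we construct a *leader* $P_0$ and *followers* $P_1,\dots,P_n$. There are $\ell=|V|+n$ locks, namely the elements of

$$V\cup\{c_1,\dots,c_{n-1}\}\cup\{*\}.$$

Identify them with $1,\dots,\ell$ in any order.

*Common part.* Every machine has its own copy of

$$r\dashrightarrow\bot,\qquad z\dashrightarrow\bot,\qquad z\to z,\qquad t\to t'\dashrightarrow z,\qquad g\dashrightarrow g'\dashrightarrow g.$$

The only marker states of any machine are $r$, $z$ and $g'$.

*Leader.* The leader starts at $a_1$ on the *line*

$$a_1\to a_1'\dashrightarrow b_1\to b_1'\dashrightarrow a_2\to\cdots\dashrightarrow b_\ell\to b_\ell'.$$

For each $k$ it also has the transitions

$$a_k'\dashrightarrow z,\qquad b_k\to r,\qquad b_k'\dashrightarrow g.$$

*Tracks.* A *track* with lock set $J\subseteq\{1,\dots,\ell\}$ is a fresh copy of

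$$y_0'\dashrightarrow x_1\to x_1'\dashrightarrow y_1\to y_1'\dashrightarrow x_2\to\cdots\dashrightarrow y_\ell\to y_\ell'\dashrightarrow x_{\ell+1}.$$

Its states $x_k$, $y_k$ and $x_k'$ have the following transitions into the common part:

$$x_k\to r,\qquad y_k\to g,\qquad x_k'\dashrightarrow z\ \text{ if }k\in J,\qquad x_k'\dashrightarrow t\ \text{ if }k\notin J.$$

The unprimed states $x_1,\dots,x_{\ell+1}$ are called *$x$-states*.

*Followers.* The *board* of $P_j$ has a state for each $v\in V_j$ and for each move of pawn $j$. The machine starts at the initial vertex of that pawn.

- Each move $e=(v,D,O)$ has a command $v\to e$ and responses $e\dashrightarrow v'$ for $v'\in O$. One further response leads from $e$ to the start $y_0'$ of an *audit track* with lock set $D\cup\{*\}$.
- Each $v\in V_j$ has $n-1$ *exit tracks*, with lock sets $\{v,c_i\}$ for $1\le i<n$. A command leads from $v$ to the start of each.

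The construction takes polynomial time. Every command other than $z\to z$ ends in a state without commands. Hence the restrictions in Theorem 3 hold.

From now on $P=P_0\|\cdots\|P_n$. States are written with the leader first, and "free" means free in $W$. Two rules will be used, both valid because $W\cup\{q\}$ is viable:

**(E1)** If a command leads from $q$ into $W$, then $q\in W$.

**(E2)** If $q$ has a response and all its responses lead into $W$, then $q\in W$.

### C. What preemption can test

Call a state *frozen* if some coordinate is $r$ or $z$. Let $R$ consist of the local states $r$, $z$, $g'$, all $x$-states and all $b_k$. These are exactly the local states from which commands alone lead to a marker state. Let $W^\circ$ be the set of states of $W$ with the leader at $a_1$ or $a_1'$.

**Lemma 2.**

(a) A frozen state is in $W$ iff all its coordinates are in $R$ and one of them is $z$. It is never free.

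(b) If $q\in W$ is free and one coordinate has a response to $z$, then every other coordinate is an $x$-state or some $b_k$.

(c) If $q\in W$ has a coordinate $g$, then it has no coordinate of the form $x_k$, $x_k'$ or $y_k'$.

(d) From every $q\in W^\circ$, a path of $P[W]$ inside $W^\circ$ leads to a state with all followers at $x$-states. In particular, no follower is in its common part at $q$.

We call a path as in (d) an *opening path*.

*Proof.* (a) The states described form a viable set: the loop at $z$ can always be forced, and the commands into $r$ lead to a marker state.

Conversely, no state of $W$ has a coordinate $\bot$. So a frozen state of $W$ is not free, and its successors in $P[W]$ are frozen. Only commands can occur from then on. A marker state is reachable, so all coordinates are in $R$. Viability also gives an infinite path of commands, which requires a coordinate $z$.

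(b) Let coordinate $i$ have the response to $z$. That response leads into $W$, so by (a) all other coordinates are in $R$. None is $r$ or $z$, since $q$ is free.

Suppose that coordinate $h$ is $g'$. Its response leads to a state of $W$ with coordinate $h$ at $g$. Follow a path of $P[W]$ from there to a marker state. The path contains a response, because $g\notin R$. Just before the first response the state is free. Coordinates $i$ and $h$ have not changed, since neither has a command. The previous paragraph, applied to this state, gives $g\in R$, a contradiction.

(c) By (a), $q$ is not frozen. Every state reachable from $q$ in $P[W]$ has a coordinate $g$ or $g'$. So by (b) no machine ever enters $z$, and then by (a) none enters $r$. The only reachable marker state is therefore $(g';g',\dots,g')$. It follows that no machine enters $t$, since $g'$ is unreachable from $t$.

A follower at $x_k$, $x_k'$ or $y_k'$ can reach $g'$ only by a response from some $x_h'$. This happens at a free state. The other response from $x_h'$ is then also a transition of $P[W]$. It enters $z$ or $t$, a contradiction.

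(d) On a path to a marker state, the leader leaves $a_1'$ by a response, and hence from a free state. By (b), all followers are then at $x$-states. No $x$-state is reachable from the common part. ∎

Part (b) will put all followers at $x$-states when the leader leaves $a_k'$. Part (c) will put them elsewhere when it leaves $b_k'$. The machines must therefore advance in rounds, and round $k$ tests lock $k$.

**Lemma 3 (Lock test).**

(i) If $q\in W^\circ$ has every follower on a track, then the lock sets of these tracks are pairwise disjoint.

(ii) For any choice of one track per follower with pairwise disjoint lock sets, $(a_1;y_0',\dots,y_0')\in W$.

*Proof.* (i) Call a transition *advancing* if it moves the leader along its line or a follower along its track. Call it *plain* if it is advancing or takes a follower to $g$ or $g'$.

We first find a plain path of $P[W]$ from $q$ to a free state with the leader at $b_\ell'$. The number of advancing transitions on a path is bounded. Take a plain path of $P[W]$ from $q$ that maximizes it, and extend this path to a marker state. The extension has a first transition that is not plain, since the leader's line contains no marker state.

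By Lemma 2(a), that transition does not enter $r$. So it is a response from some $x_k'$, $a_k'$ or $b_k'$, taken at a free state. Except at $b_\ell'$, the other response from this local state is advancing, which contradicts maximality. This gives the required path.

On this path, let $\alpha_k$ be the state from which the leader leaves $a_k'$. For $k<\ell$, let $\beta_k$ be the state from which it leaves $b_k'$, and let $\beta_\ell$ be the last state. These states are free and occur in the order

$$\alpha_1,\beta_1,\dots,\alpha_\ell,\beta_\ell.$$

At $\alpha_k$, every follower is at an $x$-state, by Lemma 2(b). At $\beta_k$, the leader's response to $g$ leads into $W$. So by Lemma 2(c), every follower is at $g$, $g'$ or some $y_h$.

Fix a follower. The indices of its $x$-states at $\alpha_1,\dots,\alpha_\ell$ strictly increase. It never visits $x_{\ell+1}$ on this path, because no plain transition leaves that state and it is not there at $\beta_\ell$. Hence it is at $x_k$ in $\alpha_k$, for every $k$. Between $\alpha_k$ and $\beta_k$ it therefore takes $x_k'\dashrightarrow y_k$ and does not reach $x_{k+1}$.

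Suppose that two followers have lock $k$. When the later of them takes $x_k'\dashrightarrow y_k$, the state is free, and this follower has a response to $z$. The earlier one has left $x_k$ and has not reached $x_{k+1}$. This contradicts Lemma 2(b).

(ii) By (E2) and induction on the number of followers at $y_0'$, it suffices to show that $(a_1;x_1,\dots,x_1)\in W$. We prove $(a_k;x_k,\dots,x_k)\in W$ for $k=\ell,\dots,1$ in turn.

Local states of the forms $a_h,b_h,x_h,y_h,t$ have no responses. For a state whose coordinates all have these forms, (E1) and (E2) give:

**(E3)** If replacing a coordinate $y_k$ by $x_{k+1}$ gives a state of $W$, then the original state is in $W$.

*Step 1.* The set $\{g,g'\}^{n+1}$ is viable, so $(g;y_k,\dots,y_k)\in W$ by (E1). If $k<\ell$, then also $(a_{k+1};y_k,\dots,y_k)\in W$, by (E3) and the induction hypothesis. This covers all responses of $(b_k';y_k,\dots,y_k)$. Thus $(b_k;y_k,\dots,y_k)\in W$.

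*Step 2.* Consider a state with the leader at $b_k$, one follower at $t$, and the others at $x_k$ or $y_k$. We claim that it is in $W$. By (E3), we may replace each $y_k$ by $x_{k+1}$. After the command $t\to t'$, the only response leads to a frozen state, which is in $W$ by Lemma 2(a). Rules (E2) and (E1) give the claim.

*Step 3.* Order the followers so that the holder of lock $k$, if there is one, comes first. Let $p^i$ have the leader at $b_k$, the first $i$ followers at $y_k$, and the others at $x_k$. Step 1 gives $p^n\in W$.

Suppose that $p^i\in W$ with $i\geq1$. From $p^{i-1}$, command the $i$-th follower to $x_k'$. There are now two responses, and one leads to $p^i$. If this follower does not have lock $k$, the other leads to a state covered by Step 2. If it does, then $i=1$, and the other leads to a frozen state that is in $W$ by Lemma 2(a). So $p^{i-1}\in W$, and by induction $p^0\in W$.

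*Step 4.* The responses of $(a_k';x_k,\dots,x_k)$ lead to $p^0$ and to $(z;x_k,\dots,x_k)$. Both are in $W$, so $(a_k;x_k,\dots,x_k)\in W$. ∎

### D. Correctness of the reduction

**Proposition 4.** The pawn game is won iff the initial state of $P$ is in $W$.

*Proof.* (Only if) Let $U$ be a safe set containing the initial position. For each $\mathbf v\in U$, choose a legal move $e$, say of pawn $j$, with all outcomes in $U$. Let $X$ consist of the states $(a_1;\mathbf v)$ and their successors under the chosen commands $v_j\to e$.

Consider such a successor. Its responses to vertices stay in $X$. After its response to the audit track, command the other $n-1$ followers onto exit tracks with different locks $c_i$. Since $e$ is legal, all lock sets are then pairwise disjoint. By Lemma 3(ii) and (E1), the audit response leads into $W$.

The successor is therefore free in $W\cup X$ and has a transition into $W$. So $W\cup X$ is viable, and $X\subseteq W$.

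(If) A follower *represents* the vertex $v$ if it is at $v$, at a move from $v$, or on an exit track of $v$. Let $U$ be the set of positions represented, follower by follower, by states of $W^\circ$. It contains the initial position. We show that it is safe.

Call a response from a move state a *board response*. Lemmas 2(d) and 3(i) give two facts about $W^\circ$:

- Along paths inside $W^\circ$, no follower leaves a track. Only a board response can change what a follower represents.
- No state has two followers on audit tracks. Otherwise an opening path would end with both holding the lock $*$.

Let $q\in W^\circ$ represent $\mathbf v$, and take an opening path from $q$. It contains a board response. Otherwise it would end with all $n$ followers on exit tracks, and two of them would share one of the $n-1$ locks $c_i$, contrary to Lemma 3(i).

Let the first board response leave the move $e=(v_j,D,O)$. The state just before it is free and represents $\mathbf v$. So all responses from $e$ lead into $W^\circ$. In particular, all outcomes of $e$ are in $U$.

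It remains to show that $e$ is legal. Take the audit response from $e$, followed by an opening path. This path contains no board response. Otherwise the corresponding audit response would put a second follower on an audit track inside $W^\circ$. So the path ends with each follower $h\ne j$ on an exit track of $v_h$, whose lock set contains $v_h$. Lemma 3(i) gives $v_h\notin D$, as required. ∎

*Proof of Theorem 3.* For the upper bounds, form the product, which has at most $N^n$ states. Repeatedly delete the states that violate viability. By monotonicity this computes $W$ in time $N^{O(n)}$, and Proposition 1 applies.

Every language in EXPTIME is decided by a normalized machine within $2^{\pi(|w|)}$ steps, for some polynomial $\pi$. Lemma 1 with $d=\pi(|w|)+2$, followed by Proposition 4, is a polynomial-time reduction to Problem 1. This proves part 1.

For part 2 we follow the method of [13]. By the time hierarchy theorem [14], for each integer $k\ge1$ some language is decidable in time $O(|w|^{k+1})$ but not in time $O(|w|^k)$. A normalized one-tape machine decides it in time $O(|w|^{2k+2})$. So $d=2k+3$ suffices for all but finitely many words.

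The reduction then produces $2d+2=4k+8$ machines in time $O(|w|^\kappa)$, where $\kappa$ does not depend on $k$. Machines with one marked state and no transitions can be added without changing the answer. Hence, for $k\ge\kappa$ and $n\ge4k+8$, an $O(N^{k/\kappa})$ algorithm for $n$ machines would decide the language in time $O(|w|^k)$, which is impossible. For large $n$, take $k=\lfloor n/4\rfloor-2$ and $\varepsilon=1/(8\kappa)$. ∎

**Remark 2.** Conventional control of independent machines is polynomial, and $\mathrm P\ne\mathrm{EXPTIME}$. So no polynomial-time remodeling can remove forcing from all instances while preserving both solvability and independence. This supports the choice in [1] to treat forcing as a control mechanism in its own right.

## VI. Case Study – A Bank of Furnaces

Consider $n$ independent furnaces. An idle furnace ($I$) can be put under thermostat control, which holds it at the working temperature ($H$). Alternatively, it can be heated manually and left to cool ($C$). It then passes through the working temperature ($T$) and becomes too cold unless it is reheated:

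$$I\to H,\qquad I\to C,\qquad C\dashrightarrow T,\qquad T\to C,\qquad T\dashrightarrow\bot.$$

The initial state is $I$, and the marker states are $H$ and $T$. There is no forcible cycle, so Proposition 2 applies. Algorithm 1 gives

$$Y_j=\{I,H,C,T\},\qquad S_j=\{I,H\}.$$

Three designs can be compared.

- The conventional supervisor forbids manual heating. It has $2^n$ states.
- Each local forcing supervisor allows manual heating and forces reheating in $T$. For $n\ge2$ these supervisors block together, because two manually heated furnaces are never in $T$ at once. The second can arrive only while the plant runs freely, and the first must already have been reheated by then.
- The maximally permissive forcing supervisor allows manual heating of any one furnace and then disables it for all others. It has $(n+1)2^n$ reachable states, but Algorithm 1 inspects only five states per furnace.

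Thus the optimal supervisor enforces mutual exclusion between machines that share no event, resource or specification.

## VII. Conclusions

Event forcing couples machines that are otherwise independent. For yielding supervisors the coupling is exactly one token, so solvability can be checked on pairs and synthesis is local. The same holds for unrestricted supervisors when no marker state lies on a forcible cycle. In general, one forcible self-loop per machine suffices to make nonblocking synthesis EXPTIME-complete. Excluding permanent preemption is therefore useful computationally as well as physically.

Two questions remain open. The reduction uses a forcible loop in every machine, and we do not know the complexity when only a bounded number of machines have one. It is also natural to ask how far the token description extends to machines that share controllable events.

## References

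[1] M. Reniers and K. Cai, "Supervisory control theory with event forcing," *IEEE Trans. Autom. Control*, vol. 70, no. 5, pp. 3471–3477, 2025. Numbering follows arXiv:2404.08469.

[2] W. M. Wonham and K. Cai, *Supervisory Control of Discrete-Event Systems*. Springer, 2019.

[3] C. H. Golaszewski and P. J. Ramadge, "Control of discrete event processes with forced events," in *Proc. 26th IEEE Conf. Decision and Control*, 1987, pp. 247–251.

[4] Y. Tong and K. Cai, "Supervisory control with event forcing under partial observation," arXiv:2607.21040, 2026.

[5] W. Al-Rousan, C. Wang, and F. Lin, "Modular control of discrete event system for modeling and mitigating power system cascading failures," arXiv:2504.07496, 2025.

[6] B. A. Brandin and W. M. Wonham, "Supervisory control of timed discrete-event systems," *IEEE Trans. Autom. Control*, vol. 39, no. 2, pp. 329–342, 1994.

[7] Y. Willner and M. Heymann, "Supervisory control of concurrent discrete-event systems," *Int. J. Control*, vol. 54, no. 5, pp. 1143–1169, 1991.

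[8] P. Gohari and W. M. Wonham, "On the complexity of supervisory control design in the RW framework," *IEEE Trans. Syst., Man, Cybern. B*, vol. 30, no. 5, pp. 643–652, 2000.

[9] K. Rohloff and S. Lafortune, "PSPACE-completeness of modular supervisory control problems," *Discrete Event Dyn. Syst.*, vol. 15, pp. 145–167, 2005.

[10] A. Muscholl and I. Walukiewicz, "A lower bound on web services composition," *Log. Methods Comput. Sci.*, vol. 4, no. 2, 2008. arXiv:0804.3105.

[11] A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer, "Alternation," *J. ACM*, vol. 28, no. 1, pp. 114–133, 1981.

[12] T. Kasai, A. Adachi, and S. Iwata, "Classes of pebble games and complete problems," *SIAM J. Comput.*, vol. 8, no. 4, pp. 574–586, 1979.

[13] A. Adachi, S. Iwata, and T. Kasai, "Some combinatorial game problems require $\Omega(n^k)$ time," *J. ACM*, vol. 31, no. 2, pp. 361–376, 1984.

[14] F. C. Hennie and R. E. Stearns, "Two-tape simulation of multitape Turing machines," *J. ACM*, vol. 13, no. 4, pp. 533–546, 1966.
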